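\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{\bfseries\boldmath Distributed Optimisation of Linear Models\\ with $d^{1.355}$ Bits per Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how many bits $N$ machines must exchange to minimise a sum of convex functions in $d$ dimensions to high accuracy, when nothing is assumed about conditioning. Cutting-plane methods use about $d^2$ bits per machine, and interior point methods reduce this to $d^{3/2}$ for linear programs. We show that $d^{4-\sqrt7+o(1)}=O(d^{1.355})$ bits per machine suffice, up to factors polylogarithmic in the accuracy and the amount of data. The bound holds for empirical risk minimisation with arbitrary convex Lipschitz losses of a linear predictor, once $N$ exceeds a fixed polynomial in $d$. For linear programming it holds as soon as $N\ge d^2$. Our protocol averages posterior means of the solution. The coordinator learns the directions in which these means will move by running the protocol on imaginary inputs, and a martingale inequality shows that a short sketch of these directions is enough for the machines. The protocol is randomised, works on worst-case inputs, and uses unbounded computation at the coordinator.
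\end{abstract}

\section{Introduction}

When a model is trained on data held by many machines, communication is often the scarce resource. In the basic formulation, machine $i$ holds a convex function $f_i$ on $[0,1]^d$ and exchanges binary messages with a coordinator. The coordinator has to find $z\in[0,1]^d$ with
\begin{equation}\label{eq:main}
\sum_{i=1}^N f_i(z)\le \min_{x\in[0,1]^d}\sum_{i=1}^N f_i(x)+\varepsilon ,
\end{equation}
and we count the total number of bits sent.

Alistarh and Korhonen~\cite{AK} essentially settled this problem for well-conditioned objectives. Up to logarithms, $d$ bits per machine are necessary, and quantised gradient descent uses $d\kappa$ bits per machine, where $\kappa$ is the condition number. They left open how the cost really depends on $\kappa$. We consider the extreme case of this question: \emph{what does optimisation cost when there is no bound on the conditioning at all?} This is the situation in linear programming, in classification with the hinge loss, and in quantile regression.

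There are two benchmarks. Cutting-plane methods take about $d$ iterations and send a vector to each machine in every iteration, so they use $d^2$ bits per machine~\cite{TL,VWW}. For linear programs, the interior point method of Lee and Sidford~\cite{LS} takes about $\sqrt d$ iterations, and Ghadiri et al.~\cite{GLPSWY} obtained $d^{3/2}$ bits per machine from this approach. To improve on it by the same reasoning, one would need a linear programming method with fewer than $\sqrt d$ iterations.

\subsection{Contribution}

We show that the communication cost is polynomially smaller than both benchmarks. Suppose that each $f_i$ is a sum of terms $\phi(a^Tx)$, with $\phi$ convex and Lipschitz, and that there are $n$ terms in total. Then \eqref{eq:main} can be solved with
\[ O^*\bigl(Nd^{\,4-\sqrt7}+d^{O(1)}\bigr)\ \text{bits},\qquad 4-\sqrt7=1.3542\ldots \]
(Theorem~\ref{thm:erm}). If the machines instead hold $n$ linear constraints, and the coordinator holds a convex objective, then
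\[ O^*\bigl((N+d^2)\,d^{\,4-\sqrt7}\bigr)\ \text{bits} \]
suffice (Theorem~\ref{thm:lp}). Here $O^*$ hides a factor $\Lambda^{O(1)}2^{O(\sqrt{\log d\log\Lambda})}$, where $\Lambda=\log_2(4nd/\varepsilon)$. This factor is at most $d^{\eta}\Lambda^{O(1/\eta)}$ for every $\eta\in(0,1)$.

The proof has three parts. First, by the minimax theorem we may assume that the input comes from a known prior. The coordinator repeatedly computes the posterior mean of the solution, and learns a weighted sample of the constraints that this mean violates. Each constraint is badly violated only a few times, so an average of the means is nearly feasible. This takes about $d$ steps, whereas we can afford to send only $T\approx d^{3-\sqrt7}$ vectors.

Second, the coordinator predicts where the means will move. It runs the process on imaginary inputs drawn from the posterior, and keeps each direction that lies outside the ellipsoid generated by those already kept. Only about $d$ directions can ever be kept. The real run has the same distribution as one more imaginary run, so after about $d/T$ such \emph{rehearsals} it needs only about $T$ new directions.

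Third, the rehearsed directions are sketched. The posterior mean of the absolute value of a constraint is a non-negative martingale, and so it rarely becomes large. As a result, the values of a constraint on the rehearsed directions form a sparse vector plus a small one, which is what sparse recovery needs. A constraint that becomes large in a long rehearsal may stay large for many steps, so we make most rehearsals short and run them just before they are needed. Balancing the sparse and small parts over all time scales gives $d\approx T^{1+\gamma}$ with $2\gamma-\gamma/(1+\gamma)=3$. This equation is the source of $\sqrt7$.

\subsection{Discussion}

\paragraph{Implications.}
Theorem~\ref{thm:erm} covers the hinge, logistic, absolute, quantile and squared losses, with coordinate-wise regularisers such as $\ell_1$ and $\ell_2^2$. When machines are many, ill conditioning and non-smoothness together cost at most a factor $d^{0.355}$, up to logarithms, over the lower bound of \cite{AK}. Theorem~\ref{thm:lp} shows that sending a full vector in each of $\sqrt d$ iterations is not communication-optimal for linear programming. It improves on $Nd^{3/2}$ whenever $N\ge d^{1.86}$.

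\paragraph{Extensions.}
We normalise the domain, the data and the Lipschitz constants. Other scales can be absorbed into $\varepsilon$, and so enter only through $\Lambda$. Theorem~\ref{thm:lp} therefore also applies to $\ell_\infty$ regression, and to finding a separating halfspace with cost polylogarithmic in the inverse margin.

\paragraph{Limitations.}
We do not prove that the exponent is optimal, and we do not cover arbitrary convex functions. The additive term in Theorem~\ref{thm:erm} is a large polynomial, and the protocols use $O^*(d)$ rounds. The coordinator's strategy comes from a minimax argument, and we do not know how to compute it efficiently.

\section{Related work}

\begin{table}[t]
\centering\small
\caption{Total communication in the coordinator model. The notation $\widetilde O$ hides logarithmic factors.}\label{tab:bounds}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
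 & Inputs & Bits & Reference\\
\midrule
Lower bound & quadratics with $\beta$-smooth sum & $\Omega(Nd\log\frac{\beta d}{N\varepsilon})$ & \cite{AK}\\
\midrule
Upper bounds & condition number $\kappa$ & $\widetilde O(Nd\kappa)$ & \cite{AK}\\
 & least squares & $\widetilde O(Nd+d^2)$ & \cite{GLPSWY}\\
 & convex constraints & $\widetilde O(Nd^2)$ & \cite{VWW}\\
 & linear programs & $\widetilde O(Nd^{3/2}+d^2)$ & \cite{GLPSWY}\\
 & linear constraints & $O^*((N+d^2)d^{4-\sqrt7})$ & \textbf{this work}, \S\ref{sec:lp}\\
 & convex losses of linear models & $O^*(Nd^{4-\sqrt7}+d^{21})$ & \textbf{this work}, \S\ref{sec:erm}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Lower bounds.}
Tsitsiklis and Luo~\cite{TL} introduced the problem for two machines. The $N$-machine lower bound of \cite{AK} uses coordinate-wise quadratics, which belong to our class after scaling. Vempala, Wang and Woodruff~\cite{VWW} prove lower bounds of order $Nd+d^2$ for the exact solution of linear systems and linear programs.

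\paragraph{Upper bounds.}
Table~\ref{tab:bounds} lists the main comparisons. The closest result is Theorem~1.10 of Ghadiri et al.~\cite{GLPSWY}. It is stated for the dual form of our linear programs, with the same partition of the data, and depends on the logarithms of a condition number and of a ratio of radii. Their protocol is explicit, and it is better than ours for small $N$. They also solve $\ell_1$ regression with about $d$ bits per machine, plus a term polynomial in the inverse relative error. Alimisis, Davies and Alistarh~\cite{ADA} reduce the dependence on $\kappa$ for smooth problems by quantising preconditioners. Low-dimensional linear programs are studied in \cite{AKZ}, and the two-party case in \cite{BKMS}.

\paragraph{Techniques.}
Doubling the sampling weights of violated constraints is Clarkson's method~\cite{Clarkson}, which is used in the coordinator model in \cite{AKZ,VWW}. Passing to a prior and exploiting the geometry of the posterior is familiar from bandit convex optimisation~\cite{BE}, and simulated futures appear in online learning as random playout~\cite{RSS}. Our determinant argument is the one behind online row sampling~\cite{CMP}, and Lemma~\ref{lem:auerbach} is a standard tool of sensitivity sampling~\cite{LangS}. Splitting a martingale when it first crosses a level goes back to Gundy and Burkholder~\cite{Gundy,Burkholder}. Heavy-hitter sketches are used to track slacks in interior point methods~\cite{BLSS}. The new ingredients are the nested rehearsals and their analysis in Lemma~\ref{lem:quiet}.

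\section{Preliminaries and background}

\paragraph{Coordinator model.}
Each machine has a two-way channel to the coordinator, who announces the output. All parties have private randomness. The cost is the worst-case total number of bits, so a broadcast is charged $N$ times. As in \cite{AK}, protocols are nonuniform and local computation is free.

\begin{lemma}[Minimax]\label{lem:minimax}
Fix a finite set of inputs, a bit budget, and the programs of the machines. Suppose that for every prior on inputs some coordinator strategy fails with average probability at most $p>0$. Then some strategy fails with probability less than $2p$ on every input.
\end{lemma}
\begin{proof}
The achievable vectors of failure probabilities form a convex set. If it contained no vector with all entries below $2p$, a separating hyperplane would give a prior on which every strategy fails with probability at least $2p$.
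\end{proof}

The coordinator gives up if the budget is exceeded, or if it sees an event of prior probability zero.

\paragraph{Rows.}
Put $D=d+1$ and identify $x\in[0,1]^d$ with $(x,1)\in\Reals^D$, so that affine functions become linear. A \emph{row} is a linear function $s$ on $\Reals^D$ whose coefficients have $\ell_1$ norm at most $1$. Thus $|s(v)|\le\norm v_\infty$. Our inputs will consist of at most $n$ rows with $O(\Lambda)$-bit coefficients, so there are finitely many inputs. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$, and assume $0<\varepsilon<1$.

\begin{lemma}\label{lem:auerbach}
For every finitely supported distribution $\mu$ on $\Reals^D$ there is a function $\omega\ge0$ with $\E_\mu\omega\le D$ such that $|s(x)|\le\omega(x)\,\E_\mu|s|$ for all linear $s$ and all $x$ in the support.
\end{lemma}
\begin{proof}
The linear functions form a subspace of $L_1(\mu)$ of dimension at most $D$. Choose a basis of unit vectors $e_i$ with the largest possible determinant. By Cramer's rule, the coefficients of $s$ in this basis have absolute value at most $\E_\mu|s|$. Take $\omega=\sum_i|e_i|$.
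\end{proof}

\paragraph{Martingale inequalities.}
A non-negative supermartingale started at $a$ ever reaches $x$ with probability at most $a/x$. We call this the maximal inequality. Let $Y_1,Y_2,\dots$ be adapted indicators with conditional probabilities $p_1,p_2,\dots$. Applying the inequality to $\exp\sum_{i\le k}(Y_i-2p_i)$ and to $\prod_{i\le k}(1-Y_i)e^{p_i}$ gives the first two facts below. The third is Freedman's inequality~\cite{Freedman}.
\begin{enumerate}[label=(M\arabic*)]
\item Except with probability $e^{-x}$, we have $\sum_{i\le k}Y_i\le2\sum_{i\le k}p_i+x$ for all $k$.
\item Except with probability $e^{-x}$, there is no $k$ with $Y_1=\dots=Y_k=0$ and $\sum_{i\le k}p_i\ge x$.
\item Consider a martingale started at $0$ with increments bounded by $\delta$. The probability that it reaches absolute value $x$ while its conditional variances sum to at most $V$ is at most $2\exp(-x^2/(2V+2\delta x))$.
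\end{enumerate}

\paragraph{Sketches.}
We use three standard linear sketches of a vector $a\in\Reals^q$. The first two are described by $O(\log(qk))$ random bits per measurement.
\begin{enumerate}[label=(S\arabic*)]
\item \emph{Sign sketch}~\cite{AGMS}. Let $\Gamma\in\{\pm k^{-1/2}\}^{k\times q}$ consist of $k$ independent measurements, each with four-wise independent uniform signs. For fixed $a,c$, the number $\langle\Gamma a,\Gamma c\rangle$ has mean $\langle a,c\rangle$ and variance at most $2\norm a_2^2\norm c_2^2/k$.
\item \emph{CountSketch}~\cite{CCF}. From $O(k\log(q/p))$ measurements with coefficients in $\{0,\pm1\}$ one computes, by taking medians, a vector $\tilde a$ such that $\norm{\tilde a-a}_\infty\le\norm{a_{\mathrm{tail}}}_2/(2\sqrt k)$ except with probability $p$. Here $a_{\mathrm{tail}}$ is $a$ without its $k$ entries of largest absolute value.
\item \emph{Cauchy sketch}~\cite{Indyk}. Take $k$ measurements with independent standard Cauchy coefficients. For $0<\eta<1/2$, the median of their absolute values is $(1\pm\eta)\norm a_1$ except with probability $2e^{-\Omega(\eta^2k)}$.
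\end{enumerate}
If $a_j=s(v_j)$, the measurement $\sum_jg_ja_j$ equals $s(\sum_jg_jv_j)$. Hence one broadcast vector gives this measurement for every row $s$ at once.

\paragraph{Parameters.}
Let $\gamma=(1+\sqrt7)/2$. Then $3/2<\gamma<2$, and
\begin{equation}\label{eq:gamma}
\frac1{1+\gamma}=3-\sqrt7,\qquad 2\gamma-\frac{\gamma}{1+\gamma}=3 .
\end{equation}
With logarithms in base $2$ and a large absolute constant $C$, put
\[ b=2^{\lceil C(\log\Lambda+\sqrt{\log D\log\Lambda})\rceil},\qquad K=\lceil\log(bnD/\varepsilon)\rceil^2 . \]
Let $L$ be the least positive integer with $b^{(1+\gamma)L}\ge D$, and let $T=b^L$. The notation $O^*$ hides $b^{O(1)}$. We have
\[ D\le T^{1+\gamma}\le b^3D,\qquad\text{so}\qquad dT=O^*\bigl(d^{\,4-\sqrt7}\bigr). \]
Since $L\le1+\log D/\log b$, we also have $L\le K$ and $L\log K=O(C^{-1}\log C)\log b$. We choose $C$ after all other constants. Then $K^{O(L)}\le b^{1/4}$, and $2^{\Omega(K)}$ exceeds any fixed power of $bnD/\varepsilon$. We use both facts without further comment. \emph{With high probability} means except with probability $O(b^{-1/2})$.

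\section{Averaging posterior means}\label{sec:process}

Both of our results use the same random process. We first define it without regard to communication, and then show that a protocol can reproduce it. Throughout this section we fix a prior on inputs and, for each input, a \emph{target} $X\in[0,1]^d$.

\subsection{Algorithm description}

Put
\[ Q=b^\gamma,\quad R=20K,\quad m=T\lceil b^7T^{\gamma-1}\rceil,\quad P=bTm,\quad M=KP,\quad \nu_t=2^{t/P}. \]
Note that $b^8D\le P\le M=O^*(d)$ and $M/m=O^*(T)$. Time runs in \emph{ticks}. The ticks $1,\dots,M$ are divided into consecutive \emph{blocks} of $T$ ticks and into consecutive \emph{stages} of $m$ ticks.

Each row $s$ has a \emph{counter} $j_s$, initially $0$, and a \emph{weight} $w_s=2^{j_s}/n$. It also has independent coins $(s,i)$ for $0\le i\le K+1$, where coin $(s,i)$ shows heads with probability $\pi_i=\min(1,2^i/n)$. An \emph{instance} is an input together with its coins. The \emph{history} consists of everything revealed to the coordinator and all of its own random choices.

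The coordinator keeps $R$ \emph{copies} of a data structure. Each copy has a point called its \emph{anchor}, numbers $\rho_1,\dots,\rho_L$ called its \emph{caps}, and a list of vectors $v_j\in\Reals^D$ called \emph{atoms}, initially empty. The ellipsoid of the copy is
\begin{equation}\label{eq:ellipsoid}
\Bigl\{c_0+\sum_jc_jv_j:\ c_0\in\Reals^D,\ \norm{c_0}_2^2+\sum_jc_j^2\le1\Bigr\}
=\Bigl\{v:\ v^T\Bigl(\mathrm{Id}+\sum_jv_jv_j^T\Bigr)^{-1}v\le1\Bigr\}.
\end{equation}
Each copy also divides time into nested random \emph{epochs} of levels $0,\dots,L$.

The process has two options that are needed only in Section~\ref{sec:erm}. One is a number $\delta\ge0$. The other is an \emph{alarm}, which is a condition on the instance and the history.

\paragraph{One tick.}
Tick $t$ consists of the following steps.
\begin{enumerate}
\item \emph{Posterior.} Let $\mu_t$ be the law of $X$ given the history, let $u_t$ be its mean, and put $S_t(s)=\E_{\mu_t}|s|$.
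\item \emph{Multiplier.} Let $\bar\lambda_t$ be the minimum of $\nu_t$ and all caps of all copies. Each copy checks whether $\bar\lambda_t(u_t-\text{anchor})$ lies in its ellipsoid. Set $\lambda_t=\bar\lambda_t$ if all checks succeed, and $\lambda_t=0$ otherwise. A copy whose check fails appends the checked vector as a \emph{direct} atom, unless it has already appended a direct atom in its current level-$0$ epoch.
\item \emph{Epochs.} Each copy in turn draws a height $h\in\{-1,0,\dots,L\}$, with $\Pr[h\ge g]=1/(b^gm)$ for $0\le g\le L$. If $h\ge0$, its epochs of levels $0,\dots,h$ end and new ones begin. In that case it sets its anchor to $u_t$ and its caps $\rho_1,\dots,\rho_h$ to $\max(b\lambda_t,\nu_t/M)$. It then \emph{trains} for its new epochs of levels $h,h-1,\dots,1$, in this order.
\item \emph{Tests.} Test the tick $\{t\}$, then the block ending at $t$ if there is one, and then the stage ending at $t$ if there is one.
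\item \emph{Revelation.} Reveal every pair $(s,i)$ with $i\le j_s$ whose coin shows heads, including the coefficients of $s$. If the alarm holds, reveal the whole instance.
\end{enumerate}
The process starts with a tick $0$ that has only steps (1), (3) and (5), with $\lambda_0=1$ and all heights equal to $L$. An epoch begun at tick $t$ and ended at tick $t'$ \emph{contains} the ticks $t+1,\dots,t'$. Epochs still open after tick $M$ end there. The output is
\[ z=y/\Sigma,\qquad\text{where}\quad y=\sum_{t=1}^M\lambda_tu_t,\quad \Sigma=\sum_{t=1}^M\lambda_t . \]

\paragraph{Training.}
To train for an epoch, a copy repeats the following. With probability $1/Q$ it stops. Otherwise the coordinator runs a \emph{rehearsal}. It draws a fresh instance from the posterior and simulates the entire process on it until this epoch ends, starting from the current state exactly as if the training had just stopped. The training copy keeps all atoms that were appended to its own list during the simulation. All other state is restored, and the rehearsal is recorded in the history.

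A rehearsal executes only instructions that come later than the training that calls it. The recursion therefore has bounded depth and terminates almost surely. Rehearsals are independent of the actual instance given the history, so they do not change the posterior.

\paragraph{Tests.}
For an interval $I$ of ticks, write $y_I=\sum_{t\in I}\lambda_tu_t$ and $S_I(s)=\sum_{t\in I}\lambda_tS_t(s)$. Note that $|s(y_I)|\le S_I(s)$. For $1\le t\le M+1$ define the \emph{tolerance}
\[ A_t(s)=M^2+\sum\nolimits_I S_I(s), \]
where the sum is over the stages that end before tick $t$, \emph{with the $K$ largest terms omitted}. The tolerance is non-decreasing in $t$ and constant during each stage. When $I$ is tested at tick $t$, the \emph{severity} of row $s$ is
\[
\sigma=-\frac{bT\,s(y_I)}{A_t(s)}\ \ \text{(tick)},\qquad
\sigma=-\frac{bm\,s(y_I)}{T A_t(s)}\ \ \text{(block)},\qquad
\sigma=\frac{S_I(s)}{2s(y_I)_++A_t(s)/M}\ \ \text{(stage)}.
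\]
The row \emph{passes} if $\sigma\le K$ and \emph{fails} otherwise. It is \emph{exempt} if $\delta\nu_tw_s\ge MA_t(s)$. Its counter increases by one if $\sigma>j_s+1$, $j_s<K$, and the row is not exempt. In particular, a row whose counter stays below $K$ fails fewer than $K$ tests at which it is not exempt.

\subsection{Analysis}

Put $S_{M+1}(s)=|s(X)|$, and let $W$ be the total weight of the rows at the end.

\begin{theorem}\label{thm:process}
There is a protocol, in which the programs of the machines depend on neither the prior nor the targets, such that the following hold with high probability.
\begin{enumerate}[label=(\roman*)]
\item We have $\Sigma\ge2^{K-1}$, and for all rows $s$ and all $1\le t\le M+1$,
\begin{equation}\label{eq:apriori}
\nu_tS_t(s)\le A_t(s)/b .
\end{equation}
\item If no alarm occurs, the protocol reproduces the run of the process with $O^*(NdT+dW)$ bits.
\end{enumerate}
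\end{theorem}

Let $\cF_t$ be the history just after step (3) of tick $t$. The law of $X$ given $\cF_t$ is $\mu_t$. Thus $u_t$ is a martingale, and so is $S_t(s)$ for every fixed linear function $s$. Training enters the analysis through the following identity.

\begin{lemma}\label{lem:exchange}
Condition on the history at the start of a training. For every non-negative function $f$ of the history at the end of the epoch,
\[ \E\sum_{\text{rehearsals}}f(\text{simulated history})=(Q-1)\,\E f(\text{actual history}). \]
\end{lemma}
\begin{proof}
Suppose that $i$ rehearsals have been completed. With probability $1/Q$ the actual epoch comes next, and with probability $1-1/Q$ a rehearsal does. The two have the same conditional law. Hence rehearsal $i+1$ contributes $Q-1$ times the expectation of $f(\text{actual history})$ on the event that there are exactly $i$ rehearsals. Sum over $i$.
\end{proof}

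\paragraph{Multipliers.}
We first show that the ellipsoid checks rarely slow the process down.

\begin{proof}[Proof of Theorem~\ref{thm:process}(i)]
Fix a copy. Every atom lies outside the ellipsoid of its predecessors, so it at least doubles the determinant of $\mathrm{Id}+\sum_jv_jv_j^T$. Atoms have norm at most $2^K\sqrt D$. A list of length $q$ therefore satisfies $2^q\le(1+q4^KD)^D$, which gives $q=O(DK)$.

Let $Z_h$ count the atoms that the actual run appends either directly or in trainings of level at most $h$. A level-$h$ training keeps exactly the atoms that its rehearsals append directly or in trainings of lower level. Applying Lemma~\ref{lem:exchange} to each level-$h$ epoch gives $\E[Z_h-Z_{h-1}]=(Q-1)\E Z_{h-1}$. Hence
\[ \E Z_0=\E Z_L/Q^L=O(DK/T^\gamma)=O(KT). \]

Let $\cG_0$ be the set of ticks with $\lambda_t=0$. For some copy, such a tick lies between a direct atom and the end of its level-$0$ epoch. That interval has expected length at most $m$, so $\E|\cG_0|=O(RKTm)$. Let $\cG_{i+1}$ be the set of ticks contained in an epoch of positive level, in any copy, that was begun at a tick of $\cG_i$. Membership of $t$ in $\cG_i$ is decided before the heights at $t$ are drawn. A level-$h$ epoch then begins with probability $1/(b^hm)$ and has expected length at most $b^hm$. Therefore $\E|\cG_{i+1}|\le RL\,\E|\cG_i|$.

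Except with probability $R(M+1)e^{-b}$, no epoch is longer than $P$, so $\nu_t$ at most doubles within an epoch. On this event, induction on $i$ and the rule for caps give
\[ t\notin\cG_0\cup\dots\cup\cG_i\quad\Longrightarrow\quad \lambda_t\ge\nu_t\min\Bigl(1,\frac{(b/2)^i}{2M}\Bigr). \]
The minimum equals $1$ for some $i=O(L)$. For this $i$, the union has expected size $K^{O(L)}Tm\le P/\sqrt b$. So with high probability all but $P/8$ ticks are \emph{full}, meaning that $\lambda_t=\nu_t$. One of the last $P$ ticks is then full, and $\Sigma\ge2^{K-1}$.

Call tick $t$ \emph{safe} if $S_{t'}(s)\le bD\,S_t(s)$ for all linear $s$ and all $t<t'\le M+1$. Take $\omega$ from Lemma~\ref{lem:auerbach} for $\mu_t$. Then $S_{t'}(s)\le S_t(s)\,\E[\omega(X)\mid\cF_{t'}]$, where $\cF_{M+1}$ includes $X$. By the maximal inequality, $t$ is unsafe with probability at most $1/b$. With high probability at most $P/8$ ticks are unsafe.

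For $t\le2P$, inequality \eqref{eq:apriori} holds because its left side is at most $4$. For $t>2P$, the ticks in $(t-2P,t-P]$ belong to stages that end before $t$. At least $P-P/4-Km\ge P/2$ of them are full, safe, and outside the stages omitted from $A_t(s)$. Hence
\[ A_t(s)\ge\frac P2\cdot\frac{\nu_t}4\cdot\frac{S_t(s)}{bD}\ge b\,\nu_tS_t(s).\qedhere \]
\end{proof}

\paragraph{Values of a row on the atoms.}
Let $a_j$ be the values of a linear function $s$ on the atoms kept by one level-$h$ training. We call the training \emph{$\tau$-quiet for $s$} if
\begin{equation}\label{eq:quiet}
\sum_j\min(a_j^2,\tau^2)\le b^{h+9}\tau^2\qquad\text{and}\qquad\sum_ja_j^2\le b^{(2\gamma-2)h+9}\tau^2 .
\end{equation}
This property is preserved when $\tau$ increases. The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:quiet}
Condition on the history at the start of a level-$h$ training at tick $t_0$. Fix a linear function $s$ and $\tau>0$. The training is $\tau$-quiet for $s$ except with probability $5b^{h-3}\rho_hS_{t_0}(s)/\tau$.
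\end{lemma}

\begin{proof}
Write $S=S_{t_0}(s)$ and $p=b^{h-3}\rho_hS/\tau$. If $S=0$ then all $a_j$ vanish, so assume $0<p<1$. All epochs below belong to the training copy.

\emph{The tree of rehearsals.}
Let $\cA_h$ be the family of rehearsals of this training, viewed as level-$h$ epochs. For $g<h$, let $\cA_g$ consist of the level-$g$ epochs into which the members of $\cA_{g+1}$ divide, together with the rehearsals for these epochs when $g\ge1$. Each member carries its own simulated history up to its end. The atoms kept by the training are exactly the direct atoms of the members of $\cA_0$. For every non-negative function $f$ of such histories,
\begin{equation}\label{eq:many}
\E\sum_{e\in\cA_g}f(e)\le Q^{\,h+1-\max(g,1)}\ \E\sum_{e\text{ actual}}f(e).
\end{equation}
The last sum is over the level-$g$ epochs inside the actual level-$h$ epoch. For $g=h$, this follows from Lemma~\ref{lem:exchange}. To pass from $g+1$ to $g$, apply the inequality for $g+1$ to the function that sums $f$ over the level-$g$ epochs inside its argument and over their rehearsals. By Lemma~\ref{lem:exchange}, including those rehearsals multiplies the actual expectation by $Q$ when $g\ge1$.

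Fix $g\in\{0,\dots,h\}$ and put $H=Q^{h-g+1}S/p$. The \emph{crossing} of a history is the first tick $t>t_0$ with $S_t(s)>H$. In the actual run a crossing occurs with probability at most $S/H$. Call a level-$0$ epoch \emph{late} if its history has a crossing by the time it ends, and \emph{early} otherwise.

\emph{There are few late members.}
By \eqref{eq:many}, except with probability $Q^{h-g+1}S/H=p$, no member of $\cA_g$ contains the crossing of its own history. If $g=0$, there are then no late members at all. In general, the history of a member of $\cA_0$ after $t_0$ consists of complete level-$g$ epochs, all of which belong to $\cA_g$, followed by its current level-$g$ epoch. So every late member has its crossing in its current level-$g$ epoch.

In the actual run, a height that ends a level-$0$ epoch also ends the level-$g$ epoch with conditional probability $b^{-g}$. The expected number of actual late epochs whose crossing is in their current level-$g$ epoch is thus at most $b^gS/H$. By \eqref{eq:many}, the corresponding expectation for $\cA_0$ is at most $Q^hb^gS/H\le p(Qb)^g$. Hence, except with a further probability $p$, at most $(Qb)^g$ members are late.

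\emph{Early members have small values.}
Let $\psi(x)=x^2$ for $|x|\le H$, and $\psi(x)=2H|x|-H^2$ otherwise. This function is convex, $0\le\psi(x)\le2H|x|$, and
\begin{equation}\label{eq:huber}
\psi(x')-\psi(x)-\psi'(x)(x'-x)\ge(x'-x)^2\,\mathbf 1\bigl[|x|\le H,\ |x'|\le H\bigr].
\end{equation}
In the actual run, sample the martingale $s(u_t)$ at the boundaries of the level-$0$ epochs and at the ticks where direct atoms are appended. These are bounded stopping times. The value of $s$ on a direct atom is one increment of the sampled martingale multiplied by $\bar\lambda_t\le\rho_h$. In an early epoch, both ends of this increment lie in $[-H,H]$, since $|s(u_t)|\le S_t(s)$.

Sum \eqref{eq:huber} over all increments and take expectations. The linear terms vanish and the rest telescopes. So the squared values on the direct atoms of early epochs have expected sum at most $2\rho_h^2HS$. By \eqref{eq:many} and Markov's inequality, except with probability $p$,
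\[ \sum_{\text{early}}a_j^2\le\frac{2Q^h\rho_h^2HS}{p}=2Q^{2h-g+1}b^{6-2h}\tau^2 . \]

\emph{Choice of $g$.}
Take $g=\lceil h/(1+\gamma)\rceil$. Then $(Qb)^g\le b^{h+3}$, and \eqref{eq:gamma} gives $Q^{2h-g+1}\le b^{3h+2}$. So the first sum in \eqref{eq:quiet} is at most $(b^{h+3}+2b^{h+8})\tau^2$, except with probability $3p$. Now take $g=0$. The second sum is then at most $2b^{(2\gamma-2)h+8}\tau^2$, except with probability $2p$.
\end{proof}

The factor $b^h$ in Lemma~\ref{lem:quiet} is cancelled by the rarity of level-$h$ trainings. Put $\theta_t(s)=A_t(s)/(bm)$.

\begin{lemma}\label{lem:copies}
With high probability, the following holds for every input row $s$ and every tick $t\ge1$. In at least $0.9R$ copies, all actual trainings up to and including tick $t$ are $\theta_t(s)$-quiet for $s$.
\end{lemma}

\begin{proof}
Condition on the actual instance. This does not affect the law of the heights or of the rehearsals given the history. Fix an input row $s$ and a power of two $\tau$. For each tick $t'$ and each copy, consider the event that the copy performs a training at $t'$ that is not $\tau$-quiet for $s$. By Lemma~\ref{lem:quiet}, for $t'\ge1$ its conditional probability is at most
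\[ \min\Bigl(\frac1{bm},\ \frac{5L\,(b\lambda_{t'}+\nu_{t'}/M)\,S_{t'}(s)}{b^3m\tau}\Bigr). \]
For $t'=0$ it is at most $5LT/\tau$. Apply (M1) with $x=K$, and take a union bound over the rows and the $O(K)$ powers of two between $1$ and $M^22^{K+1}$.

Now assume \eqref{eq:apriori}. Given $t$, choose $\tau\in(\theta_t(s)/2,\theta_t(s)]$ and sum the conditional probabilities up to tick $t$ over all copies. The stages counted in $A_t(s)$ contribute at most $10RLb\,A_t(s)/(b^3m\tau)\le20RL/b$. The omitted stages and the current stage contribute at most $R(K+1)/b$. Tick $0$ contributes at most $1$, since $\tau\ge MT/2$. The total is at most $3$, so at most $6+K\le R/10$ of the events occur.
\end{proof}

\subsection{Communication cost}

\begin{proof}[Proof of Theorem~\ref{thm:process}(ii)]
The machines toss the coins of their own rows. The coordinator performs steps (1)--(3) locally. The sketches use separate randomness, which is independent of the run of the process, so we may fix the run while analysing them.

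We assume the conclusion of Lemma~\ref{lem:copies}. By Markov's inequality we may also assume that each copy has at most $b^{L+2-h}$ epochs of level $h$, for every $h$. Each copy then has at most $b^2T$ anchors and $b^2T$ direct atoms. Summing over its trainings, with $h$ denoting the level of each,
\begin{equation}\label{eq:sums}
\sum b^{h+9}\le b^{12}T,\qquad\sum b^{(2\gamma-2)h+9}\le B:=b^{12}T^{2\gamma-2}.
\end{equation}
The coordinator broadcasts all anchors and direct atoms, which costs $O^*(dT)$ bits per machine. We now explain how a machine estimates the severities of a row $s$. Write $\theta=\theta_t(s)$ and note that $\theta\ge M$. Call a copy \emph{good} if all its trainings so far are $\theta$-quiet for $s$.

\emph{Stages.}
The number $S_I(s)$ is the $\ell_1$ norm of the vector with entries $s\bigl(x\sum_{t\in I}\lambda_t\mu_t(x)\bigr)$, indexed by the possible targets $x$. The coordinator broadcasts $y_I$ and $K^5$ vectors for a Cauchy sketch. This gives $S_I(s)$ within a factor $1\pm K^{-2}$, except with probability $e^{-\Omega(K)}$. The machine therefore knows all tolerances within the same factor. The total cost is $O^*(dM/m)=O^*(dT)$.

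\emph{Ticks.}
The coordinator broadcasts $\lambda_t$. If $\lambda_t>0$, then \eqref{eq:ellipsoid} gives, for each copy,
\begin{equation}\label{eq:rep}
\lambda_tu_t=\lambda_t\cdot\text{anchor}+\sum_{\text{direct}}c_jv_j+\sum_{\text{trained}}c_jv_j+c_0,\qquad\norm{c_0}_2^2+\sum_jc_j^2\le1,
\end{equation}
with the anchor and atoms as they were in step (2). The coordinator broadcasts the coefficients of the direct atoms, and the machine evaluates $s$ on the first two terms. For a good copy, the other two terms contribute at most $\sqrt B\,\theta+1\le m\theta/(4T)$. The median over copies thus determines the severity to within $1/4$, given the tolerance. The total cost is $O^*(MT)=O^*(dT)$.

\emph{Blocks.}
Sum \eqref{eq:rep} over the block. The first two terms are already known, and the last contributes at most $T$. It remains to estimate $\langle a,c\rangle$, where $a$ lists the values of $s$ on the trained atoms of the copy and $\norm c_2\le T$. Write $a^{(e)}$ and $c^{(e)}$ for the parts that belong to training $e$.

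After a level-$h$ training $e$, put $k=b^{h+9}$. The coordinator broadcasts the seeds and vectors for two sketches of $a^{(e)}$: a CountSketch with parameter $k$ and failure probability $2^{-K}$, and a sign sketch $\Gamma_e$ with $bk$ measurements. By \eqref{eq:sums}, these cost $O^*(dT)$ in total. Each copy also has one further sign sketch $\Gamma$ with $bB$ measurements, for which only the seeds are broadcast.

At a block test the machine knows some $\hat\theta\in[\theta,2\theta]$. For a good copy, the first inequality in \eqref{eq:quiet} gives $\norm{a^{(e)}_{\mathrm{tail}}}_2\le\sqrt k\,\hat\theta$. CountSketch therefore recovers every entry to within $\hat\theta/2$. Let $\hat a$ be the result of replacing by zero all estimates of absolute value at most $2\hat\theta$. Then $|a_j-\hat a_j|\le3\min(|a_j|,\hat\theta)$ and $|\hat a_j|\le2|a_j|$, so
\[ \norm{a^{(e)}-\hat a^{(e)}}_2^2\le9k\hat\theta^2,\qquad\norm{\hat a}_2^2\le4B\theta^2 . \]
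The coordinator broadcasts $\Gamma c$ and all $\Gamma_ec^{(e)}$. The machine computes
\[ \langle\Gamma\hat a,\Gamma c\rangle+\sum_e\bigl\langle\Gamma_ea^{(e)}-\Gamma_e\hat a^{(e)},\ \Gamma_ec^{(e)}\bigr\rangle . \]
The sign sketches are independent of each other and of $\hat a$. By (S1), the estimate has mean $\langle a,c\rangle$ and variance $O(T^2\theta^2/b)$. So each good copy gives $s(y_I)$ to within $T\theta/4$ with probability at least $0.9$, independently of the other copies. The median has this accuracy except with probability $e^{-\Omega(K)}$, and again determines the severity to within $1/4$.

There are $M/T=O^*(T^\gamma)$ blocks, and each needs $O^*(T^{2\gamma-2})$ numbers. Since $3\gamma-2\le\gamma+2$, the total is $O^*(T^{\gamma+2})=O^*(dT)$.

A union bound covers all rows and all tests. With high probability all transmitted numbers, including the Cauchy sums, have absolute value $2^{O(K)}$. Sending $O(K)$ bits for each makes the rounding errors negligible in all the estimates above.

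\emph{Counters and revelation.}
Define the \emph{score} of a row in a test as
\[ \min\Bigl(\sigma,\ 1+\log\frac{nMA_t(s)}{\delta\nu_t}\Bigr),\quad\text{clipped to }[0,K+1], \]
where the second term is infinite if $\delta=0$. The counter increases exactly when the score exceeds $j_s+1$. The machine knows the score to within $1/2$, so it can compute a number between the score and the score plus one. It keeps its own counter $\hat\jmath_s$, and increases it when this number exceeds $\hat\jmath_s+1$.

By induction, $j_s\le\hat\jmath_s\le j_s+1$. Indeed, when the counters are equal, an increase of $j_s$ forces an increase of $\hat\jmath_s$. When they differ, an increase of $\hat\jmath_s$ forces an increase of $j_s$.

The machine uploads $(s,i)$ as soon as $i\le\hat\jmath_s$ and the coin shows heads. The coordinator computes the true counter of each uploaded row from the history, and ignores the pair until $i\le j_s$. This reproduces step (5) exactly. To count the uploads, examine each coin when the true counter reaches it, and at the end examine one more coin for each row. The probabilities of the examined coins sum to at most $4W$. By (M1), with high probability there are at most $8W+K$ uploads, each of $O(dK)$ bits.
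\end{proof}

\section{Linear constraints}\label{sec:lp}

\begin{theorem}\label{thm:lp}
Suppose that the coordinator holds a compact convex set $\mathbb D\subseteq[0,1]^d$ and a continuous convex function $f_0\colon\mathbb D\to[0,1]$, and that the machines hold at most $n$ rows in total. Assume that the set $\{x\in\mathbb D: s(x)\ge0\text{ for all rows }s\}$ is non-empty, and let $f_0^*$ be the minimum of $f_0$ on it. There is a protocol with
\[ O^*\bigl((N+d^2)\,d^{\,4-\sqrt7}\bigr)\text{ bits of communication} \]
that, with probability at least $2/3$, outputs $z\in\mathbb D$ with $f_0(z)\le f_0^*+\varepsilon$ and $s(z)\ge-\varepsilon$ for all rows $s$.
\end{theorem}

We need two deterministic facts about the process, which are also used in the next section.

\begin{lemma}\label{lem:prefix}
Assume \eqref{eq:apriori}. Let $J$ be an initial segment of a stage in which row $s$ has tolerance $A$. If $s$ fails at most $K$ tests of ticks and blocks contained in $J$, then $s(y_J)\ge-2K^2A/b$.
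\end{lemma}
\begin{proof}
The passed blocks contribute at least $-KA/b$ in total. At most $(K+1)T$ ticks of $J$ lie outside them. Each passed tick contributes at least $-KA/(bT)$. Each failed tick contributes at least $-A/b$, by \eqref{eq:apriori}. The sum is at least $-(K^2+3K)A/b$.
\end{proof}

\begin{lemma}\label{lem:weight}
Suppose that, for each test of an interval $I$ performed so far, the rows whose counters increased in that test had total weight at most $c_I$ when $I$ began. Then the total weight is at most $1+4\sum_Ic_I$.
\end{lemma}
\begin{proof}
The initial weight is at most $1$. The test of $I$ adds at most $c_I$ plus the weight added by earlier tests inside $I$. Hence $c_I$ is counted at most four times for a tick, twice for a block, and once for a stage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Halve each row and round its coefficients upwards to $O(\Lambda)$ bits. Feasible points remain feasible, and only a constant factor in $\varepsilon$ is lost. We first ignore $f_0$. Let the target $X$ be a feasible point of the input, fix a prior, and run the process with $\delta=0$ and no alarm. Every point in the support of $\mu_t$ lies in $\mathbb D$ and satisfies all rows revealed before tick $t$. In particular, $z\in\mathbb D$.

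\emph{Counters.}
If $s$ was revealed before $I$ began, then $s(y_I)=S_I(s)\ge0$, and the test of $I$ does not increase $j_s$. A row is revealed at the latest in the tick in which its counter reaches $\lceil\log n\rceil$. From that tick onwards, only three tests can increase the counter. So counters stay below $K$, and every row fails fewer than $K$ tests.

\emph{Accuracy.}
Assume Theorem~\ref{thm:process}(i). Fix a row and put $A=A_{M+1}(s)$. A passed stage has $S_I(s)\le2Ks(y_I)_++KA/M$. Considering the two signs of $s(y_I)$ gives
\[ s(y_I)\ge\frac{S_I(s)}{2K}-\frac{2KA}{M}. \]
The values $S_I(s)$ of the passed stages sum to at least $A-M^2$. Applying Lemma~\ref{lem:prefix} to the failed stages, we obtain
\[ s(y)\ge\frac{A-M^2}{2K}-\frac{2KA}{m}-\frac{2K^3A}{b}\ge-M^2 . \]
Therefore $s(z)\ge-M^22^{1-K}\ge-\varepsilon/4$.

\emph{Weights.}
By Sauer's lemma, an input has at most $(n+1)^D$ sets of rows of the form $\{s:s(x)<0\}$. For each such set, apply (M2) to the coins of its rows, in the order in which the counters reach them. With high probability, at the start of every tick, each $x\in\Reals^D$ that satisfies the revealed rows violates rows of total weight at most $DK$.

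In the test of a tick or block $I$, a counter increases only if $s(y_I)<0$. The vector $y_I$ satisfies the rows revealed before $I$ began, so we may take $c_I=DK$.

For a stage $I$, let $\mu$ be the mixture of the $\mu_t$, $t\in I$, in proportion to $\lambda_t$, and take $\omega$ from Lemma~\ref{lem:auerbach}. (If all these $\lambda_t$ vanish, no counter increases.) A counter increases only if $\E_\mu|s|>2(\E_\mu s)_+$. Then $\E_\mu s_->\E_\mu|s|/4$, and hence $\E_\mu[\omega\mathbf 1_{s<0}]>1/4$. With the weights at the start of $I$ we have $\sum_sw_s\E_\mu[\omega\mathbf 1_{s<0}]\le D^2K$. So we may take $c_I=4D^2K$.

Lemma~\ref{lem:weight} now gives $W=O(DKM+D^2KM/m)=O^*(d^2T)$. By Theorem~\ref{thm:process}(ii), the cost is $O^*((N+d^2)dT)$. By Lemma~\ref{lem:minimax}, a protocol of this cost succeeds with high probability on every feasible input.

\emph{Objective.}
Search for $f_0^*$ by bisection, replacing $\mathbb D$ by its subsets $\{f_0\le v\}$. After each call, broadcast a rounded copy of the candidate, and accept it if no row is below $-\varepsilon/2$ there. An accepted candidate satisfies all rows to within $\varepsilon$. With high probability a call is accepted if $v\ge f_0^*$. Thus $O(\log(2/\varepsilon))$ calls suffice.
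\end{proof}

\section{Convex losses of linear models}\label{sec:erm}

\begin{theorem}\label{thm:erm}
Suppose that each $f_i$ is a sum of terms $\phi(a^Tx)$, with at most $n$ terms in total. In each term, $\norm a_1\le1$ and $\phi$ is an arbitrary convex $1$-Lipschitz function on $[-1,1]$. There is a protocol that solves \eqref{eq:main} with probability at least $2/3$ using
\[ O^*\bigl(Nd^{\,4-\sqrt7}+d^{21}\bigr)\text{ bits of communication.} \]
\end{theorem}

Interpolate each $\phi$ linearly on a grid of mesh $\Theta(\varepsilon/n)$. The result is an affine function plus a sum $\sum_k\alpha_k|t-t_k|$, with $\alpha_k\ge0$ and $\sum_k\alpha_k\le1$. After halving and rounding, we may therefore assume that the objective is
\[ F(x)=\ell_0(x)+\sum_s|s(x)|, \]
where the sum is over rows and the linear function $\ell_0$ has been sent to the coordinator. We again write $n$ for the bound on the number of rows, which changes $\Lambda$ by a constant factor.

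Let $X$ be a minimiser of $F$, chosen as a function of $F$. A machine may replace a row $s$ by $-s$ at any time. For the current signs, the coordinator can learn $\ell=\ell_0+\sum_ss$ with $O^*(Nd)$ bits, and
\[ F(x)=\ell(x)+2\sum_ss(x)_- . \]
We will improve the signs until they are almost all correct at $X$. The second term in \eqref{eq:refine} below is what makes this possible.

\begin{lemma}\label{lem:refine}
Suppose that the coordinator knows $\ell$ and numbers $\bar F$ and $\Delta\in[\varepsilon,n]$ such that $F(X)\le\bar F$ and $\sum_ss(X)_-\le\Delta$. Using $O^*(NdT+d^{21})$ bits, it can find, with high probability, a point $z\in[0,1]^d$ with $K$-bit coordinates such that
\begin{equation}\label{eq:refine}
F(z)+\sum_s\Bigl(\frac{|s(X-z)|}{M}-|s(z)|\Bigr)_+\le\bar F+\frac{\Delta}{M^2}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:minimax} we may fix a prior on the inputs consistent with $\ell$, $\bar F$ and $\Delta$. Run the process with $\delta=\Delta/M^{15}$. Since $A_t(s)\le2M^2\nu_t$, a row is exempt once $\delta w_s\ge2M^3$. So counters stay below $K$.

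Let $w_{s,t}$ be the weight of $s$ at the start of tick $t$, and put
\[ r_t(x)=\sum_s\min\bigl(s(x)_-,\ \delta w_{s,t}\bigr). \]
The term of row $s$ is the sum over $i\le j_s$ of the layers
\[ r_{s,i}(x)=\min\bigl(s(x)_-,\delta2^i/n\bigr)-\min\bigl(s(x)_-,\delta2^{i-1}/n\bigr), \]
where the second minimum is omitted for $i=0$. Let $\hat r_t$ be the sum of $r_{s,i}/\pi_i$ over the pairs revealed before tick $t$. The alarm holds at the end of tick $t-1$ if $|r_t-\hat r_t|>\Delta/M^4$ somewhere on $[0,1]^D$.

\emph{A sampling inequality.}
Write $S_t^\pm(s)=\E_{\mu_t}s_\pm$. We claim that if there is no alarm before tick $t\ge1$, then
\begin{equation}\label{eq:sample}
\sum_s\min\Bigl(1,\frac{\delta w_{s,t}}{S_t(s)}\Bigr)S_t^-(s)\le\min\Bigl(\Delta,\frac{\bar F-\ell(u_t)}2\Bigr)+\frac\Delta{M^3}.
\end{equation}
Take $\omega$ from Lemma~\ref{lem:auerbach} for $\mu_t$, and replace it by $\max(\omega,1)$, which has mean at most $2D$. A point $x$ in the support of $\mu_t$ is the target of some instance that has the same $\hat r_t$ and no alarm. The function $r_t$ of that instance is within $2\Delta/M^4$ of the actual one. Its rows $s'$ satisfy $\sum_{s'}s'(x)_-\le\min(\Delta,(\bar F-\ell(x))/2)$. Evaluating both functions at $x/\omega(x)\in[0,1]^D$ gives
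\[ \sum_s\min\bigl(s(x)_-,\ \omega(x)\delta w_{s,t}\bigr)\le\min\Bigl(\Delta,\frac{\bar F-\ell(x)}2\Bigr)+\frac{2\Delta\,\omega(x)}{M^4}. \]
Now use $s(x)_-\le\omega(x)S_t(s)$ and average over $x\sim\mu_t$. This proves \eqref{eq:sample}.

\emph{Weights and the alarm.}
Suppose that the test of $I$ increases $j_s$. Then $\sigma>1$. For each of the three kinds of test, it follows that some $t\in I$ has
\[ \lambda_t\bigl(S_t(s)-2s(u_t)\bigr)\ge A_t(s)/M^2 . \]
For this $t$ we have $S_t^-(s)\ge S_t(s)/4$. Since the row was not exempt, we also have $S_t(s)\ge\delta w_{s,t}/(3M^3)$. So the row contributes at least $\delta w_{s,t}/(12M^3)$ to the left side of \eqref{eq:sample}, which is at most $2\Delta$. Lemma~\ref{lem:weight} applies with $c_I=24M^{18}|I|$. The total weight is therefore at most $M^{20}$, up to and including the moment of the first alarm.

Fix the input and a point $x$, and examine the coins as the counters reach them. Then $\hat r_t(x)-r_t(x)$ is a martingale with increments bounded by $\delta$. Up to the first alarm, its conditional variances sum to at most $\delta^2M^{20}$. By (M3), it reaches absolute value $\Delta/(2M^4)=\delta M^{11}/2$ during this time with probability at most $2e^{-M^2/12}$. Take a union bound over a grid of mesh $2^{-K}$ in $[0,1]^D$, which has $2^{O(M)}$ points. Both functions are $O(n^2K)$-Lipschitz in the $\ell_\infty$ norm, so with high probability no alarm occurs. Theorem~\ref{thm:process}(ii), with $W\le M^{20}$, gives the stated cost.

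\emph{One row.}
Assume Theorem~\ref{thm:process}(i). Fix a row $s$ and omit it from the notation. Call tick $t$ \emph{covered} if $S_t\le\delta w_{s,t}$. Let $C_I$ be the sum of $\lambda_tS_t^-$ over the covered ticks of stage $I$, and let $C_s=M^2+\sum_IC_I$.

Call a failed stage \emph{active} if the counter increases during it, and \emph{idle} otherwise. Fewer than $K$ stages are active. The row is exempt at the end of an idle stage. By \eqref{eq:apriori}, all ticks of an idle stage therefore satisfy $S_t\le\delta w_{s,t}/M$, and in particular they are covered. Put
\[ U=\sum_{\text{passed stages }I}s(y_I)_+,\qquad V=\sum_{\text{idle stages }I}\ \sum_{t\in I}\lambda_tS_t^+ . \]
The tolerance omits the $K$ largest stages. So for every $t\le M+1$,
\begin{equation}\label{eq:tol}
A_t\le M^2+2KU+\frac{KA_t}{m}+\sum_{\text{idle }I\text{ before }t}S_I .
\end{equation}
If $t$ is uncovered, the last sum is at most $\nu_t\delta w_{s,t}<\nu_tS_t\le A_t/b$. In that case $A_t\le\bar A:=2M^2+4KU$.

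We now bound $s(y_I)+C_I$ from below for each stage $I$.
\begin{itemize}
\item If all ticks are covered, it equals $\sum_{t\in I}\lambda_tS_t^+$, which is at least $s(y_I)_+$.
\item If the stage is passed and has an uncovered tick, it is at least $s(y_I)_+-K\bar A/M$.
\item If the stage is active and has an uncovered tick, let $t$ be the last such tick. The row is not exempt at any earlier test of this stage, so Lemma~\ref{lem:prefix} applies to the ticks before $t$. Tick $t$ contributes at least $-\bar A/b$, and the later ticks are covered. Hence $s(y_I)+C_I\ge-3K^2\bar A/b$.
\end{itemize}
Summing over the stages gives
\[ s(y)+C_s\ge M^2+U+V-\Bigl(\frac Km+\frac{3K^3}b\Bigr)\bar A\ge\frac U2+V . \]
In particular, $s(y)_-\le C_s$. For $t=M+1$, the last sum in \eqref{eq:tol} is at most $V+C_s-M^2$. Hence
\[ A_{M+1}\le4KU+2V+2C_s\le8K\bigl(s(y)+C_s\bigr)+2C_s\le\frac b4\bigl(|s(y)|+C_s\bigr). \]
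By \eqref{eq:apriori} we have $\Sigma|s(X)|/M\le A_{M+1}/b$. It follows that
\[ \Sigma\Bigl(\frac{|s(X-z)|}M-|s(z)|\Bigr)\le\frac{A_{M+1}}b-\frac{|s(y)|}2\le\frac{C_s-|s(y)|}4 . \]
Together with $s(y)_-\le C_s$, this gives
\begin{equation}\label{eq:row}
s(z)_-+\Bigl(\frac{|s(X-z)|}M-|s(z)|\Bigr)_+\le\frac{C_s}\Sigma .
\end{equation}

\emph{All rows.}
Multiply \eqref{eq:sample} by $\lambda_t$, keep only the rows for which $t$ is covered, and sum over $t$. We get
\[ \frac2\Sigma\sum_sC_s\le\bar F-\ell(z)+\frac{2\Delta}{M^3}+\frac{2nM^2}\Sigma . \]
Since $\Sigma\ge2^{K-1}$, this and \eqref{eq:row} give \eqref{eq:refine} with $3\Delta/M^3$ in place of $\Delta/M^2$. Rounding $z$ to $K$ bits changes the left side by $O(n2^{-K})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Start with $\Delta=n$ and arbitrary signs. We describe a phase that halves $\Delta$ and preserves the inequality $\sum_ss(X)_-\le\Delta$. Put $\eta=\Delta/M^2$.

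First locate $F(X)$ by bisection. Apply Lemma~\ref{lem:refine} with $\bar F$ at the midpoint of the current interval, broadcast $z$, and collect the value $F(z)$. If $F(z)\le\bar F+\eta$, make $F(z)$ the upper end of the interval. Otherwise, or if the call gives up, make $\bar F$ the lower end. While the interval is longer than $4\eta$, each step shrinks it by a factor $3/4$.

Then apply the lemma once more, with $\bar F$ at the upper end, so that $F(X)\le\bar F\le F(X)+4\eta$. By \eqref{eq:refine}, we have $F(z)\le F(X)+5\eta$, and the sum in \eqref{eq:refine} is at most $5\eta$.

Broadcast $z$, change signs so that $s(z)\ge0$ for all rows, and update $\ell$. Then $\ell(z)=F(z)$. At the point $x'=z+(X-z)/M$ we have $\sum_ss(x')_-\le5\eta$, and so $\ell(x')\ge F(X)-10\eta$. By linearity,
\[ \ell(X)=M\ell(x')-(M-1)\ell(z)\ge F(X)-15M\eta . \]
Thus $\sum_ss(X)_-=(F(X)-\ell(X))/2\le8\Delta/M\le\Delta/2$, as required.

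Stop after the first phase that starts with $\Delta<2\varepsilon$. Its point $z$ has error at most $5\eta\le\varepsilon$. There are $O(K)$ calls in total, so all calls whose hypotheses hold succeed except with probability $O(Kb^{-1/2})\le1/3$.
\end{proof}

\section{Discussion and future work}

We have shown that, when machines are many, linear models can be trained and linear programs solved to high accuracy with $d^{4-\sqrt7+o(1)}$ bits per machine, whatever the conditioning. We have not determined the optimal exponent. The value $4-\sqrt7$ comes from a single trade-off, between the late and early epochs in Lemma~\ref{lem:quiet}, and the other costs leave room for a larger $\gamma$.

Our sketches are accurate for each fixed row, and we take a union bound over the rows. A general convex function may need exponentially many linear pieces, so extending the exponent to that case requires a different argument. It would also be valuable to reduce the additive terms to $d^2$, and to replace the prior by an explicit distribution that the coordinator can sample efficiently.

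\end{document}
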